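# How Long a Shuffle Lasts: Nearly Tight Oracle Complexity of Shuffling Methods for Weak-Minty Composite Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a logarithmic factor, the oracle complexity of finite-sum composite inclusions with a weak-Minty solution when the $n$ components are read in shuffled passes. Tran-Dinh and Nguyen-Trung obtained the bounds $\mathcal O(n^{2/3}\epsilon^{-2})$ and $\mathcal O(n^{3/4}\epsilon^{-2})$ under independent sampling, and named shuffling as a source of bias that theory should cover. We show that if the order is redrawn every $H$ epochs, then the optimal complexity is
$$\widetilde\Theta\big(n+\min\{n^{3/4}H^{1/4}\epsilon^{-2},\ n^{2/3}\epsilon^{-8/3},\ n\epsilon^{-2}\}\big).$$
In particular, one shuffle is useful for $\Theta(n)$ epochs. Once $\epsilon\le n^{-1/2}$, no single-shuffle method improves on full-batch splitting by more than a constant factor. The upper bound is attained by a variance-reduced splitting method. The lower bound holds for all randomized methods and all orders. Its hard instance uses the resolvent to learn the order of the data from the method's own queries.

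## 1 Introduction

**(a) Problem statement and assumptions.** We study the composite inclusion
$$\text{find } x^\star\in\mathbb R^p \text{ with } 0\in\Phi x^\star:=Gx^\star+Tx^\star,\qquad G:=\frac1n\sum_{i=1}^nG_i,\tag{CI}$$
where $n\ge2$, $G_i:\mathbb R^p\to\mathbb R^p$, and $T:\mathbb R^p\rightrightarrows\mathbb R^p$. The setting is the finite-sum one of Tran-Dinh and Nguyen-Trung [1], which does not require $G$ or $T$ to be monotone.

**Assumption 1.1.** For a given initial point $x^0$, the following hold.

- (a) (*Average Lipschitz continuity*) $\frac1n\sum_i\|G_ix-G_iy\|^2\le L^2\|x-y\|^2$ for all $x,y$.
- (b) (*Weak-Minty solution*) Some solution $x^\star$ with $\|x^0-x^\star\|\le R$ satisfies $\langle w,x-x^\star\rangle\ge-\rho\|w\|^2$ whenever $w\in\Phi x$, where $\rho\ge0$.
- (c) (*Resolvent*) $J_{\eta T}y:=(\mathbb I+\eta T)^{-1}y$ is nonempty for all $y$ and $\eta>0$.

An oracle call returns either $G_ix$ or a point of $J_{\eta T}y$. A random point $\bar x$ is an $\epsilon$-solution if $\mathbb E[\operatorname{dist}(0,\Phi\bar x)^2]\le\epsilon^2$.

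**Definition 1.1.** Let $E,H,N$ be positive integers. An *$(E,H,N)$-method* is a randomized algorithm that makes at most $N$ oracle calls, divided into $E$ consecutive *epochs*, under two rules.

- Each epoch has an *order*, which is a permutation of $\{1,\dots,n\}$. A component may be skipped or called many times, but not after a later component has been called in that epoch.
- The epochs form consecutive *periods* of length $H$, and the order is constant in each period.

The *cost* of the method is $\max\{N,nE\}$.

Query points, memory, and the placement of resolvent calls are unrestricted. The orders may be random or chosen adaptively. We charge $n$ per epoch, since otherwise a method could end every epoch after one component and sample freely.

Random reshuffling is the case $H=1$, and a single shuffle is the case $H\ge E$. These two cases cover the methods of [1] when their mini-batches are cut from a shuffled stream. Indeed, the evaluation points of a batch are known before the batch starts, and a full evaluation that interrupts a pass adds at most two epochs.

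**(b) Motivation and goals.** The forward-reflected-backward splitting (FRBS) methods of [1] need $\mathcal O(n^{2/3}\epsilon^{-2})$ calls with unbiased estimators and $\mathcal O(n^{3/4}\epsilon^{-2})$ calls with biased ones. Full-batch FRBS [11] needs $\mathcal O(n\epsilon^{-2})$. Shuffling is the first practical source of bias listed in [1], but the estimators analyzed there all use independent samples. We ask how much of their gain can survive under shuffling, for any estimator and any update rule.

**(c) Challenges.** There are three obstacles.

- First, the instance is fixed before the order is drawn. A chain that alternates between two fixed halves of the data is slow for very few orders. The instance must therefore learn the order.
- Second, a method can feed the instance misleading information, and it can average many trajectories to hide which components it used.
- Third, for the upper bound, a bias $e$ enters the usual estimate through $\langle e,x-x^\star\rangle$, which the residual does not control.

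**(d) Our contributions.** Let $Q:=L^2R^2/\epsilon^2$ and fix $L\rho<1/2$.

- (i) We give a shuffling method for every period $H$ (Theorem 2.1).
- (ii) We prove a nearly matching lower bound for all $(E,H,N)$-methods (Theorem 4.1). It holds with $\rho=0$ and with $J_{\eta T}$ single-valued for every $\eta>0$.
- (iii) We deduce the following complexities (Corollary 4.1).

| Access to the data | Optimal cost |
|---|---|
| Random reshuffling | $\Theta(n+n^{3/4}Q)$ |
| Period $H\le n$, with $Q\ge n^{1/4}H^{3/4}$ | $\widetilde\Theta(n^{3/4}H^{1/4}Q)$ |
| Single shuffle, $Q\le n$ | $\widetilde\Theta(n+n^{2/3}Q^{4/3})$ |
| Single shuffle or $H\ge n$, with $Q\ge n$ | $\Theta(nQ)$ |

**Comparison.** The $n^{2/3}\epsilon^{-2}$ bound of [1] extends to no shuffling method. The $n^{3/4}\epsilon^{-2}$ bound is attainable and optimal under random reshuffling, and it is unattainable with a single shuffle.

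**(e) Related work.**

(i) *Independent sampling.* The weak-Minty condition comes from [6]. The recent work [13] also obtains $\mathcal O(n+n^{2/3}\epsilon^{-2})$ under it. For monotone problems the optimal dependence on $n$ is $\sqrt n$ [2, 19].

(ii) *Shuffling.* Shuffled extragradient methods are studied in [7, 12]. The variance-reduced method of [12] needs $\widetilde{\mathcal O}(nL^2/\mu^2)$ calls for $\mu$-strongly monotone components, under either reshuffling or a single shuffle. Its authors ask whether shuffling can match independent sampling. We answer that question negatively for the class above. The lower bounds of [5, 15] concern shuffled SGD rather than arbitrary methods.

(iii) *Ideas that we borrow.* Our method combines SVRG [9], Tseng's step [17] with the relaxation of [14], and an anchored inner loop followed by an outer correction, as in [4]. Using successive segments of one permutation in SVRG goes back to [16]. Our lower bound uses weighted majority [10] and random rotations [3, 18]. The view that an adaptive computation leaks its sample comes from adaptive data analysis [8].

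**(f) Paper organization.** Section 2 presents the method. Section 3 constructs combinatorial protocols that are slow for every fixed order. Section 4 turns them into instances of (CI). Two technical proofs are in the appendices.

**(g) Notation.** We write $[n]:=\{1,\dots,n\}$ and $[a]_+:=\max\{a,0\}$. The normal cone of a convex set $\mathcal P$ is $N_{\mathcal P}$. The projections onto $\mathcal P$ and onto the centered ball of radius $r$ are $\Pi_{\mathcal P}$ and $\Pi_r$. An empty maximum is $0$. Throughout,
$$\ell:=\lceil\log_2(N+1)\rceil,\qquad \Lambda:=1+\min\big\{(n/H)^{1/2},\ (n/H)^{1/4}\sqrt\ell\big\}.$$

## 2 A Shuffled Variance-Reduced Splitting Method

### 2.1 The method and its estimator

Suppose that $\delta:=\frac12-L\rho>0$, and set
$$\eta:=\frac{1-\delta}L,\qquad \alpha:=\frac\delta{32},\qquad \gamma:=\frac\alpha{24},\qquad m:=\max\Big\{1,\Big\lfloor\tfrac13(n/H)^{1/4}\Big\rfloor\Big\}.$$
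Each period uses an independent uniformly random order. Starting from $z:=x^0$, the method repeats the following *cycle* of three epochs.

1. Compute $Gz$.
2. Set $y^0:=z$. For $t=0,\dots,m-1$, compute the inner iterates
$$\begin{aligned}x^t&\in J_{\eta T}(y^t-\eta\widetilde Gy^t),\qquad \xi^t:=\eta^{-1}(y^t-x^t)-\widetilde Gy^t\in Tx^t,\\ y^{t+1}&:=z+\tfrac m{m+1}\big[y^t-z-\alpha\eta(\widetilde Gx^t+\xi^t)\big].\end{aligned}$$
3. Draw independent uniform labels $t_1,\dots,t_n\in\{0,\dots,m-1\}$. Replace $z$ by
$$z^+:=z-\gamma\eta\hat w,\qquad \hat w:=\frac mn\sum_{i=1}^nG_ix^{t_i}+\sum_{t=0}^{m-1}\xi^t.$$

The output $\bar x$ is drawn uniformly from the points $x^t$ of all cycles.

If $m=1$, we take $\widetilde G:=G$. If $m\ge2$, each of the $2m$ estimates in Step 2 is
$$\widetilde Gx:=Gz+\frac1{4m}\sum_{i\in\mathcal B}(G_ix-G_iz).$$
Here $\mathcal B$ consists of the first $4m$ entries of the current order that have not been in a batch during this period. A period uses at most $8m^2H\le n/(10m^2)$ entries, and a cycle makes at most $4n$ calls.

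Step 3 is an unbiased estimate of $\sum_t(Gx^t+\xi^t)$, given the inner iterates. This prevents the bias of Step 2 from being multiplied by the distance to $x^\star$.

**Lemma 2.1.** *Let $\mathcal F$ be generated by all earlier batches and labels. At each point $x$ where an estimate is formed, the error $e:=\widetilde Gx-Gx$ satisfies*
$$\|\mathbb E[e\mid\mathcal F]\|\le\frac Lm\|x-z\|,\qquad \mathbb E[\|e\|^2\mid\mathcal F]\le\frac{L^2}m\|x-z\|^2.$$

*Proof.* We may assume $m\ge2$. The sums in Steps 1 and 3 do not depend on the order. Hence $x$ and $z$ are $\mathcal F$-measurable, and $\mathcal B$ is a uniform subset of the unused indices.

Let $\Delta_i:=G_ix-G_iz-(Gx-Gz)$. Then $\sum_i\Delta_i=0$ and $\sum_i\|\Delta_i\|^2\le nL^2\|x-z\|^2$. Suppose that $k\le n/(10m^2)$ indices have been used. The conditional mean of $e$ is $-\frac1{n-k}\sum_{i\text{ used}}\Delta_i$. By the Cauchy–Schwarz inequality, its squared norm is at most
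$$\frac{4k}nL^2\|x-z\|^2\le\frac{L^2}{2m^2}\|x-z\|^2.$$
The conditional variance is at most $\frac1{4m(n-k)}\sum_i\|\Delta_i\|^2\le\frac{L^2}{2m}\|x-z\|^2$. Both claims follow. ∎

### 2.2 Convergence analysis

The following descent estimate is proved in Appendix B.

**Lemma 2.2.** *Let $w^t:=Gx^t+\xi^t$. Conditionally on the batches and labels of earlier cycles,*
$$\mathbb E\|z^+-x^\star\|^2\le\|z-x^\star\|^2-\frac{\gamma\delta\eta^2}2\sum_{t=0}^{m-1}\mathbb E\|w^t\|^2.$$

**Theorem 2.1.** *Let Assumption 1.1 hold with $L\rho<1/2$, and let $E\ge3$. After $K:=\lfloor E/3\rfloor$ cycles, which cost at most $2nE$, we have*
$$\mathbb E[\operatorname{dist}(0,\Phi\bar x)^2]\le\frac{6144L^2R^2}{\delta^2mK}=\mathcal O\Big(\frac{L^2R^2}{\delta^2E}\min\big\{1,(H/n)^{1/4}\big\}\Big).$$

*Proof.* Sum Lemma 2.2 over the cycles, and use $\gamma=\delta/768$ and $\eta\ge1/(2L)$. For the last expression, note that $K\ge E/5$ and $m\ge\frac16\max\{1,(n/H)^{1/4}\}$. ∎

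## 3 Protocols That a Fixed Order Cannot Complete

### 3.1 The class of protocols

We first describe the hard instances combinatorially. A state will address a set of components, and the next state will become available once enough of them have replied.

**Definition 3.1.** A *protocol* has levels $l=1,\dots,M$. Level $l$ consists of:

- a finite nonempty set $\Omega_l$ of *states*, with $|\Omega_1|=1$;
- a real number $a_l\ge1$ and an integer $q_l\ge1$, with $8(q_l-1)\le a_l$;
- an *audience* $A_\omega\subseteq[n]$ with $|A_\omega|\ge a_l$ for each $\omega\in\Omega_l$.

A *reply* at level $l$ is a pair $(\omega,i)$ with $\omega\in\Omega_l$ and $i\in A_\omega$. A *quorum* is a set of $q_l$ such replies with distinct indices $i$. Their states may differ. For $l<M$, a *transition rule* maps each quorum to a state in $\Omega_{l+1}$.

The *weight* of the protocol is $\sum_lc_l$, where $c_l:=\sqrt{nq_l/a_l}\ge1$.

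In Section 4, the weight will bound the squared distance to the solution.

**Definition 3.2.** A *run* is a finite sequence of calls and creations. Initially only the state in $\Omega_1$ exists.

- A *call* to $i$ obtains the replies $(\omega,i)$ for all existing states $\omega$ with $i\in A_\omega$.
- A *creation* applies the transition rule to a quorum of replies already obtained. At most $N$ states are created at each level.

The run *completes* the protocol if it obtains a quorum at level $M$. The protocol is *$H$-hard* if it is completed by no run whose calls form at most $H$ epochs with a common order.

We use the following observation twice. Fix an order and an initial segment of it. Give the sign $+1$ to the indices in the segment and $-1$ to the others. Then
$$\text{the signs of the calls in } H \text{ epochs, preceded by } +1, \text{ change fewer than } 2H \text{ times.}\tag{3.1}$$

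### 3.2 Three constructions

**(a) A protocol for random reshuffling.**

**Lemma 3.1.** *There is a $1$-hard protocol of weight at most $6n^{1/4}$.*

*Proof.* Let $q:=\lceil\sqrt n/8\rceil\le n/2$. Level 1 has audience $[n]$ and quorum size $q$. Its transition records the set $B$ of indices in the quorum. Levels 2 and 3 keep $B$ as their state, have quorum size $1$, and have audiences $[n]\setminus B$ and $B$, respectively.

A reply $(B,i)$ at level 3 requires a call to $i$, then a call outside $B$, and then another call to $i$. This cannot happen in one epoch. The weight is at most $\sqrt q+\sqrt2+\sqrt{n/q}\le6n^{1/4}$. ∎

**(b) The learning stage.** Fix a block size $d$. A *record* is a tuple of disjoint $d$-element subsets of $[n]$, called *blocks*. A record $\mathbf B=(B_1,\dots,B_g)$ with $g\ge2$ is *balanced* for an order if some initial segment contains at least $g/4$ blocks and is disjoint from at least $g/4$ blocks. This stage learns such a segment by weighted majority.

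Let $\mathcal H$ be the set of maps $h:[g]\to\{-1,0,1\}$ that take each of the values $1$ and $-1$ at least $g/4$ times. For a word $\mathbf j=(j_1,\dots,j_t)$ over $[g]$, let $\operatorname{alt}_h(\mathbf j)$ count the sign changes in $(+1,h(j_1),\dots,h(j_t))$ after the zeros are deleted. Define
$$\Psi(\mathbf j):=\sum_{h\in\mathcal H}2^{-\operatorname{alt}_h(\mathbf j)},\qquad I(\mathbf j):=\big\{j\in[g]:\Psi(\mathbf j,j)\le\tfrac{15}{16}\Psi(\mathbf j)\big\}.$$

For each $h$, at least $g/4$ choices of $j$ halve the corresponding term. Thus the relative decrease of $\Psi$, averaged over $j$, is at least $1/8$. It never exceeds $1/2$. It follows that $\frac{|I(\mathbf j)|}{2g}+\frac1{16}\ge\frac18$, that is, $|I(\mathbf j)|\ge g/8$.

The learning stage has $18g+22H$ levels. The states at its $t$-th level are the pairs $(\mathbf B,\mathbf j)$, where $\mathbf B$ has $g$ blocks and $\mathbf j$ has length $t-1$. The audience is $\bigcup_{j\in I(\mathbf j)}B_j$, and we take $a_l:=\max\{1,gd/8\}$ and $q_l:=1$. A reply from an index in $B_j$ appends $j$ to the word.

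**Lemma 3.2.** *The learning stage has weight at most $(18g+22H)\sqrt{8n/(gd)}$. In at most $H$ epochs with a common order, no state with a balanced record obtains a reply at the last level.*

*Proof.* The weight bound is immediate. Suppose that such a reply is obtained. It gives a word $\mathbf j$ of length $18g+22H$ such that members of $B_{j_1},B_{j_2},\dots$ were called in this sequence. Each letter decreases $\Psi$ by a factor of at least $15/16$, so
$$\Psi(\mathbf j)\le3^g(15/16)^{18g+22H}<2^{-2H}.$$

Take a segment that witnesses balance. Set $h(j):=1$ if $B_j$ lies in the segment, $h(j):=-1$ if it is disjoint from the segment, and $h(j):=0$ otherwise. Then $h\in\mathcal H$, and (3.1) gives $\operatorname{alt}_h(\mathbf j)<2H$. Hence $\Psi(\mathbf j)>2^{-2H}$, a contradiction. ∎

**(c) The collecting stage.** A record of singletons is always balanced. Larger blocks reduce the weight of the learning stage, but their members must lie close together in the order. We obtain such blocks from quorums.

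The difficulty is that a quorum may mix replies to different states. We show that such a quorum either yields a new block or doubles the number of records being tracked.

Let $g:=8H$ and assume $64Hd\le n$. The stage has $g$ *rounds*, each with levels $k=0,\dots,\ell-1$. Level $k$ of round $j$ has two kinds of states.

- An *open* state is a set $\mathcal R$ of $2^k$ records, each with $j-1$ blocks. Its audience consists of the indices that are absent from at least half of these records.
- A *closed* state, allowed when $k\ge1$, is one record with $j$ blocks. Its audience is $[n]$.

An open state excludes at most $2gd\le n/2$ indices. We may therefore take $a_l:=n/2$ and $q_l:=4d$. The first state is the set containing only the empty record. Given a quorum, the transition uses the first applicable rule below, with all choices fixed in advance.

1. If the quorum contains a closed state, output that state.
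2. If the union of its open states has at least $2^{k+1}$ records, output an open state formed by $2^{k+1}$ of them.
3. Otherwise, count the pairs consisting of a reply $(\mathcal R,i)$ in the quorum and a record $\mathbf B\in\mathcal R$ from which $i$ is absent. There are at least $4d\cdot2^{k-1}$ pairs and fewer than $2^{k+1}$ records. So some $\mathbf B$ occurs in at least $d$ pairs. Append $d$ of the corresponding indices to $\mathbf B$ as a new block, and output the resulting closed state.

At the last level of a round, a closed outcome $\mathbf B$ becomes the state $\{\mathbf B\}$ of the next round. After round $g$, it becomes the state $(\mathbf B,\emptyset)$ of the learning stage. An open outcome at the last level of a round is replaced by an arbitrary state of the next level.

**Lemma 3.3.** *The collecting stage has weight $8H\ell\sqrt{8d}$. In at most $H$ epochs with a common order, every record that it passes to the learning stage is balanced.*

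*Proof.* There are $8H\ell$ levels, each of weight $\sqrt{8d}$.

By induction on $k$, if an open state $\mathcal R$ exists, then for each $\mathbf B\in\mathcal R$ the level-$0$ state $\{\mathbf B\}$ of the same round exists. At most $N<2^\ell$ such states exist. Therefore the last level of a round never has an open outcome.

Suppose that rule 3 appends a block to $\mathbf B$. Every index in that block replied to an open state containing $\mathbf B$. It was thus called after $\{\mathbf B\}$ first existed and before the extended record entered the next round. By induction on the rounds, every final record $(B_1,\dots,B_g)$ has $g$ disjoint time intervals such that all members of $B_j$ are called during the $j$-th interval.

Take an initial segment containing exactly half of the $gd$ indices in this record. A block that meets both the segment and its complement forces a sign change in its interval. By (3.1), there are fewer than $2H=g/4$ such blocks. At least $g/2$ blocks meet each side, so at least $g/4$ lie entirely on each side. ∎

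### 3.3 Weight of the resulting protocols

**Proposition 3.1.** *There is an absolute constant $C_0$ such that, for all $n,H,N$, some $H$-hard protocol has weight at most $C_0H\Lambda$.*

*Proof.* Suppose first that $\sqrt{n/H}<128\ell$. Use the learning stage alone, with one fixed record of $g:=\min\{n,2H\}$ singletons. This record is balanced for every order, so the protocol is $H$-hard by Lemma 3.2. Its weight is at most $58H\sqrt{8n/g}=\mathcal O(H+\sqrt{nH})$. This is $\mathcal O(H\Lambda)$, since $\sqrt{n/H}\le12(n/H)^{1/4}\sqrt\ell$ in this case.

Otherwise let $d:=\lceil\sqrt{n/H}/\ell\rceil\le2\sqrt{n/H}/\ell$, so that $64Hd\le n$. Use the collecting stage followed by the learning stage. This protocol is $H$-hard by Lemmas 3.2 and 3.3. Its weight is at most
$$8H\ell\sqrt{8d}+166H\sqrt{n/(Hd)}\le198H(n/H)^{1/4}\sqrt\ell\le198H\Lambda.\qquad∎$$

## 4 Lower Bounds for All Shuffling Methods

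Fix a protocol of weight $\mathcal C$. We encode its calls by components and its creations by a resolvent.

### 4.1 The class of registers

A *register* for level $l$ is a vector space with a basis $e_{\omega i}$ indexed by the replies at that level. For $z=\sum z_{\omega i}e_{\omega i}$, put $s_i(z):=\sum_\omega z_{\omega i}$ and $s(z):=\sum_is_i(z)$. Given $\kappa\ge1$ and $\theta>0$, we use the inner product
$$\langle z,z'\rangle:=s(z)s(z')+\kappa\sum_is_i(z)s_i(z')+\theta\sum_{\omega,i}z_{\omega i}z'_{\omega i}.$$
The basis is not orthogonal. All its vectors share a common direction, so that one solution can serve all states.

With $r:=\sqrt{c_l}\ge1$, define the polyhedron
$$\mathcal P:=\{z:\langle e_{\omega i},z\rangle\le r\text{ for all }(\omega,i)\}.$$
Its *apex* $z^\star$ is defined by $\langle z^\star,z\rangle=rs(z)$ for all $z$. Thus $\|z^\star\|\le r$, and every constraint is tight at $z^\star$. We also set
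$$\nu_i(z):=\max_\omega\{\kappa s_i(z)+\theta z_{\omega i}\},\qquad \mu_i(z):=\min\{r,[\nu_i(z)]_+\}.$$

Each level has two registers:

- a *request register*, with variable $u$ and $\kappa=\theta=a_l$;
- a *reply register*, with variable $v$, $\kappa=4q_l$, and $\theta=\theta_l\in(0,1]$ chosen below.

Let $\tau:=1/(16n)$ and $D:=5n\max_l|\Omega_l|$. A coordinate is *lit* in $z$ if $z_{\omega i}>\tau/D$. Since $\kappa\le4n$ and $\theta\le n$,
$$\mu_i(z)\le D\max_\omega[z_{\omega i}]_+.\tag{4.1}$$
In particular, $\mu_i(z)\le\tau$ if index $i$ has no lit coordinate.

**Lemma 4.1.** *The following hold in each register.*

*(a) If $z\in\mathcal P$, then $\langle e_{\omega i},z\rangle\le\mu_i(z)+\kappa^{-1}\sum_j\mu_j(z)$.*

*(b) The projection $y\mapsto\Pi_{\mathcal P}y$ increases no coordinate, and it changes only coordinates that are lit in $y$.*

*Proof.* (a) For an index $i$ that has coordinates, $\max_\omega\langle e_{\omega i},z\rangle=s(z)+\nu_i(z)\le r$. If $s(z)<0$, this maximum is at most $\mu_i(z)$.

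If $s(z)\ge0$, then $\nu_j(z)\le r$, so $\mu_j(z)=[\nu_j(z)]_+$ for all $j$. Moreover $\kappa s_j(z)\le[\nu_j(z)]_+$, because a positive sum has a positive term. Hence $s(z)\le\kappa^{-1}\sum_j\mu_j(z)$, which proves (a).

(b) By the optimality conditions, $z:=\Pi_{\mathcal P}y=y-\sum\lambda_{\omega i}e_{\omega i}$, where $\lambda\ge0$ is supported on the constraints that are tight at $z$. Let $(\omega,i)$ be tight. Then $z_{\omega i}=\max_{\omega'}z_{\omega'i}$ and $\mu_i(z)=\max_j\mu_j(z)$. Part (a) gives $1\le r\le(1+n)\mu_i(z)$, so $\mu_i(z)>\tau$. By (4.1), $y_{\omega i}\ge z_{\omega i}>\tau/D$. ∎

### 4.2 The operators and their key properties

Let $Z$ be the orthogonal product of all $2M$ registers. From now on, $\mathcal P$ and $z^\star$ denote the products of the polyhedra and of the apexes. Then $\|z^\star\|\le R_0:=\sqrt{2\mathcal C}$.

**(a) The components.** Order the states of each level arbitrarily. For a request vector $u$, define
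$$\psi_{\omega i}(u):=\big[\min\{\mu_i(u),Du_{\omega i}\}-\tau\big]_+,\qquad \phi_{\omega i}:=\max_{\omega'\le\omega}\psi_{\omega'i}-\max_{\omega'<\omega}\psi_{\omega'i}.$$
The functions $\phi_{\omega i}$ are nonnegative, bounded, and Lipschitz continuous. By their definition and (4.1),
$$\sum_\omega\phi_{\omega i}(u)=[\mu_i(u)-\tau]_+,\qquad \phi_{\omega i}(u)>0\text{ only if }u_{\omega i}\text{ is lit}.\tag{4.2}$$
They do not depend on $\theta_l$. We choose $\theta_l$ so small that $\theta_l\sum_{\omega,i}|\phi_{\omega i}(u)-\phi_{\omega i}(u')|^2\le\|u-u'\|^2$ for all $u,u'$.

The operator $F_i:Z\to Z$ vanishes in the request registers. In the reply register of level $l$, it equals
$$-\frac{32n}{a_lc_l}\sum_\omega\phi_{\omega i}(u)e_{\omega i},$$
where $u$ is the request vector of the same level. Let $F:=\frac1n\sum_iF_i$.

**(b) The multivalued operator.** The reply register of level $l$ *shows a quorum* if at least $q_l$ indices have a lit coordinate in it. In that case we select a quorum of lit coordinates by a fixed rule. For $l<M$, let $\omega_{l+1}(z)$ be its image under the transition rule. If no quorum is shown, $\omega_{l+1}(z)$ is undefined. Let $\omega_1(z)$ be the initial state.

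Define $\mathcal Dz\in Z$ as follows. If $\omega=\omega_l(z)$ is defined, the request register of level $l$ of $\mathcal Dz$ equals
$$\frac2{\sqrt{c_l}\,|A_\omega|}\sum_{i\in A_\omega}e_{\omega i}.$$
All its other registers vanish. We set $T_0:=N_{\mathcal P}-\mathcal D$. We call $z$ *finished* if the reply register of level $M$ shows a quorum.

**Lemma 4.2.**

*(a) The $F_i$ are bounded and satisfy Assumption 1.1(a) with constant $107$.*

*(b) Let $z\in\mathcal P$ and $\xi\in T_0z$. Both $\langle Fz,z-z^\star\rangle$ and $\langle\xi,z-z^\star\rangle$ are nonnegative. Their sum is at least $1$ if $z$ is not finished.*

*(c) The point $z^\star$ is finished, and $0\in Fz^\star+T_0z^\star$.*

*(d) For each $\eta>0$, $J_{\eta T_0}$ is single-valued and defined everywhere.*

*Proof.* (a) Consider one level, drop the subscript $l$, and let $\Delta$ denote the difference between two arguments. We have $|\Delta\mu_i|\le a|\Delta s_i|+a\max_\omega|\Delta u_{\omega i}|$, so $\sum_i|\Delta\mu_i|^2\le2a\|\Delta u\|^2$. By (4.2) and $c^2=nq/a$, this level contributes to $\frac1n\sum_i\|\Delta F_i\|^2$ at most
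$$\frac{32^2}{aq}\Big[(1+4q)\sum_i|\Delta\mu_i|^2+\theta_l\sum_{\omega,i}|\Delta\phi_{\omega i}|^2\Big]\le11\cdot32^2\|\Delta u\|^2\le107^2\|\Delta u\|^2.$$
Summing over the levels proves the Lipschitz bound. Boundedness follows from (4.2).

(b) Both $-Fz$ and $\mathcal Dz$ are nonnegative combinations of basis vectors. For each basis vector,
$$\langle-e_{\omega i},z-z^\star\rangle=r-\langle e_{\omega i},z\rangle\ge0.$$
The normal cone also contributes a nonnegative term, since $z^\star\in\mathcal P$.

Now suppose that $z$ is not finished. Consider the first level whose reply register shows no quorum, and let $u,v$ be its two vectors. The state $\omega=\omega_l(z)$ is defined. If the average of $\langle e_{\omega i},u\rangle$ over $i\in A_\omega$ is at most $r/2$, then $-\mathcal Dz$ contributes at least $1$.

Otherwise, Lemma 4.1(a) and $|A_\omega|\ge a$ give $\sum_i\mu_i(u)>ar/4$. Let $V$ be the set of indices with a lit coordinate in $v$. Then $|V|\le q-1\le a/8$, and therefore
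$$\sum_{i\notin V}[\mu_i(u)-\tau]_+\ge\frac{ar}4-\frac{ar}8-n\tau\ge\frac{ar}{16}.$$
For each reply $(\omega',i)$ with $i\notin V$, Lemma 4.1(a) and (4.1) give
$$\langle e_{\omega'i},v\rangle\le\tau+\frac{qr+n\tau}{4q}\le\frac r2.$$
Hence $Fz$ contributes at least $\frac{32}{ar^2}\cdot\frac{ar}{16}\cdot\frac r2=1$.

(c) Part (b) at $z=z^\star$ shows that $z^\star$ is finished. The cone $N_{\mathcal P}(z^\star)$ contains every nonnegative combination of basis vectors. In particular, it contains $\mathcal Dz^\star-Fz^\star$.

(d) The map $\mathcal D$ reads only reply registers and writes only request registers. Thus $y\in z+\eta T_0z$ has exactly one solution. Its reply registers are those of $\Pi_{\mathcal P}y$. These determine $\mathcal Dz$, and then $z=\Pi_{\mathcal P}(y+\eta\mathcal Dz)$. ∎

**(c) The hard inclusion.** We now hide the basis by a linear isometry $U:Z\to\mathbb R^p$. We also add two coordinates $\zeta=(\zeta_1,\zeta_2)$, which convert the margin in Lemma 4.2(b) into a large residual.

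Write $x^\perp:=x-UU^*x$. Choose $R_1>R_0$ such that
$$(t-R_0)^2\ge1+(t+R_0)\sup\|F\|\qquad\text{for all }t\ge R_1.$$
Let $\widehat Tx:=UT_0U^*x$ if $\|x^\perp\|\le R_1$, and $\widehat Tx:=\{0\}$ otherwise. Let $\chi(x):=0$ if $\|x^\perp\|\le R_1$ and $U^*x$ is finished, and $\chi(x):=1$ otherwise. With $\operatorname{sgn}0:=1$, define
$$\begin{aligned}G_i(x,\zeta)&:=\big(UF_i(U^*\Pi_{R_1}x)+x-\Pi_{R_0}x,\ \ \zeta_1-\zeta_2,\ \ \zeta_2\big),\\ T(x,\zeta)&:=\widehat Tx\times\{(0,\ \chi(x)\operatorname{sgn}\zeta_1)\}.\end{aligned}\tag{4.3}$$

**Lemma 4.3.** *With initial point $0$, the instance (4.3) satisfies Assumption 1.1 with $L=108$, $R=R_0$, and $\rho=0$. All its resolvents are single-valued. If $\chi(x)=1$, then every $w\in\Phi(x,\zeta)$ satisfies $\|w\|^2\ge1/2$.*

*Proof.* The Lipschitz bound follows from Lemma 4.2(a), since $\Pi_{R_1}$ and $\mathbb I-\Pi_{R_0}$ are nonexpansive.

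A resolvent step leaves $x^\perp$ and $\zeta_1$ unchanged. It applies either $J_{\eta T_0}$ or the identity to $U^*x$, according to the size of $x^\perp$. This determines $\chi$, and hence $\zeta_2$. So the resolvent is single-valued and defined everywhere.

By Lemma 4.2(c), $(Uz^\star,0)$ is a solution. Let $w=(w_x,w_\zeta)\in\Phi(x,\zeta)$. We claim that
$$\langle w_x,x-Uz^\star\rangle\ge\chi(x).$$
The term $x-\Pi_{R_0}x$ contributes at least $[\|x\|-R_0]_+^2$, and $\widehat T$ contributes a nonnegative amount. If $\|x\|\ge R_1$, the claim follows from the choice of $R_1$. If $\|x\|<R_1$, it follows from Lemma 4.2(b). In the last two coordinates,
$$\langle w_\zeta,\zeta\rangle\ge\tfrac34\zeta_2^2-\chi(x)|\zeta_2|\ge-\tfrac13\chi(x).$$
Adding the two inequalities proves Assumption 1.1(b) with $\rho=0$.

Finally, if $\chi(x)=1$, the two entries of $w_\zeta$ sum to $\zeta_1+\operatorname{sgn}\zeta_1$, whose absolute value is at least $1$. Hence $\|w\|^2\ge1/2$. ∎

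### 4.3 The lower bound and the optimal oracle complexity

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $1\le H\le E$, and $N\ge1$, there is a dimension in which, for all $L,R>0$, every $(E,H,N)$-method has an instance of (CI) on which*
$$\operatorname{dist}(0,\Phi\bar x)^2\ge\frac{cL^2R^2}{E\Lambda}\qquad\text{with probability at least }3/4.$$
*The instance satisfies Assumption 1.1 with $\rho=0$, and $J_{\eta T}$ is single-valued for every $\eta>0$. If $H=1$, then $\Lambda$ may be replaced by $n^{1/4}$.*

*Proof.* **Step 1: the protocol.** Concatenate $S:=\lceil E/H\rceil$ copies of the protocol from Proposition 3.1. Every quorum at the last level of a copy leads to the unique first state of the next copy. The total weight is $\mathcal C\le2C_0E\Lambda$. If $H=1$, Lemma 3.1 gives instead $\mathcal C\le6En^{1/4}$.

By $H$-hardness, a copy cannot be completed in the period in which its first state first exists. Inductively, copy $j$ cannot be completed before period $j+1$. Thus no run with $S$ periods completes the whole protocol.

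**Step 2: the random rotation.** By translation, assume $x^0=0$. Fix the random seed of the method, and run it on (4.3) with a uniformly random $U$. To the $k$-th call, made at $(x,\zeta)$, associate $y^k\in\mathbb R^p$ and $f^k\in Z$ as follows.

- For a call to $G_i$, let $y^k:=\Pi_{R_1}x$ and $f^k:=F_i(U^*y^k)$.
- For a resolvent call, let $y^k:=x$. Let $f^k:=J_{\eta T_0}(U^*x)-U^*x$ if $\|x^\perp\|\le R_1$, and $f^k:=0$ otherwise.

Treat the $x$-part of the output as one more vector $y^k$. Since $\|x^\perp\|^2=\|x\|^2-\|U^*x\|^2$, each answer is determined by the query, $U^*y^k$, and $Uf^k$. So Lemma A.1 applies.

Choose $\vartheta$ so small that no vector of $Z$ with norm at most $\vartheta R_1$ has a lit coordinate. For large $p$, the following then holds with probability at least $3/4$:
$$\text{if }\|(y^k)^\perp\|\le R_1,\text{ every coordinate lit in }U^*y^k\text{ is nonzero in some }f^j\text{ with }j<k.\tag{4.4}$$

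**Step 3: the method performs a run.** Assume (4.4). Regard each call to $G_i$ as a call to $i$. Regard each evaluation $z=J_{\eta T_0}(U^*y^k)$ as creating those states $\omega_l(z)$ that are defined. At most $N$ states are then created at each level.

We show by induction on $k$ that these creations are valid, and that the following holds for each nonzero coordinate $(\omega,i)$ of $f^k$:

- if it lies in a request register, then $\omega$ exists after call $k$;
- if it lies in a reply register, then the reply $(\omega,i)$ has been obtained.

By (4.4), the induction hypothesis gives the same two statements, before call $k$, for the coordinates lit in $U^*y^k$ whenever $\|(y^k)^\perp\|\le R_1$.

For a call to $G_i$, the claim now follows from (4.2). For an evaluation of $J_{\eta T_0}$, Lemma 4.1(b) shows that every coordinate lit in a reply register of $z$ is lit in $U^*y^k$. Hence every state is created from replies already obtained. The same lemma shows that $f^k$ is supported on the coordinates lit in $U^*y^k$ and on the request coordinates of the states $\omega_l(z)$. This completes the induction.

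By Step 1, this run obtains no quorum at the last level. Applying (4.4) to the output shows that $\chi=1$ there. By Lemma 4.3, the squared residual is at least $1/2$. Averaging over the seed and over $U$ gives a fixed $U$ for which this happens with probability at least $3/4$.

**Step 4: scaling.** Put $\beta:=R/R_0$ and $\lambda:=L\beta/108$. Replace $G_i$ and $T$ by $\lambda G_i(\cdot/\beta)$ and $\lambda T(\cdot/\beta)$. The new instance has parameters $L$ and $R$. Each call to it is simulated by one call of the same kind to (4.3), so Steps 2 and 3 apply. The bound on the squared residual becomes
$$\frac{\lambda^2}2=\frac{L^2R^2}{4\cdot108^2\,\mathcal C}.\qquad∎$$

**Corollary 4.1.** *Fix $L\rho<1/2$, let $Q=L^2R^2/\epsilon^2\ge1$, and let $H\in\mathbb N\cup\{\infty\}$. Put*
$$\mathcal K:=n+\min\{n^{3/4}H^{1/4}Q,\ n^{2/3}Q^{4/3},\ nQ\}.$$
*The least cost at which a method with period $H$ finds an $\epsilon$-solution of every instance, in every dimension, is $\mathcal O(\mathcal K)$ and $\Omega(\mathcal K/\log^{2/3}(nQ))$. It is $\Theta(\mathcal K)$ if $H=1$ or if $\min\{H,Q\}\ge n$.*

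*Proof.* A method with $E$ epochs has effective period $H':=\min\{H,E\}$. Let
$$f(E):=E\max\{1,(n/H')^{1/4}\}=\max\{E,\ E(n/H)^{1/4},\ n^{1/4}E^{3/4}\}.$$
By Theorem 2.1, it suffices that $E\ge3$ and $f(E)\ge CQ$, where $C$ depends only on $L\rho$. Solving for $E$ gives the upper bound.

By Theorem 4.1, any successful method has $f(E)=\Omega(Q/\sqrt\ell)$, and hence $nE=\Omega(\mathcal K/\ell^{2/3})$. If $N\ge2nQ$, the cost is already at least $\mathcal K$. Otherwise $\ell=\mathcal O(\log(nQ))$.

For $H=1$, the last sentence of Theorem 4.1 gives $E=\Omega(Q/n^{1/4})$. For $\min\{H,Q\}\ge n$, the first term of the minimum in $\Lambda$ gives
$$Q=\mathcal O\big(E+E\sqrt{n/H'}\big)=\mathcal O\big(E+\sqrt{QE}\big),$$
so $E=\Omega(Q)$. ∎

**Remark 4.1.** The lower bounds also hold for expected cost, which is the measure used in [1]. Stop the method when its cost would exceed four times its worst-case expected cost. By Markov's inequality, this changes the output with probability at most $1/4$. Theorem 4.1 then gives a large residual with probability at least $1/2$.

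Let us comment on the scope of these results. The threshold of $n$ epochs involves no logarithm. Shuffling improves on the full-batch cost by an unbounded factor when $n/\min\{H,E\}\to\infty$, and by at most a constant factor when this ratio is bounded.

The hard operator $T$ is nonmonotone and discontinuous, and the dimension is very large. Both features are allowed by the complexity bounds of [1] and by Theorem 2.1. We do not know whether the dependence on $H$ persists for maximally monotone $T$, or whether the logarithm is needed in the intermediate regime.

## Appendix A: A Technical Lemma

The following is a version of the random-rotation argument of [3, 18].

**Lemma A.1.** *Let $Z$ be a finite-dimensional Euclidean space, $\vartheta\in(0,1)$, and $U:Z\to\mathbb R^p$ a uniformly random linear isometry. For $k\le N+1$, let $y^k\in\mathbb R^p$ be a measurable function of $(U^*y^j,Uf^j)_{j<k}$. Let $f^k\in Z$ be a measurable function of these vectors and of $U^*y^k$.*

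*If $p\ge2N+16(N+1)\dim Z/\vartheta^2$, then with probability at least $3/4$,*
$$\operatorname{dist}\big(U^*y^k,\operatorname{span}\{f^j:j<k\}\big)\le\vartheta\|(y^k)^\perp\|\qquad\text{for all }k.$$

*Proof.* Identify $Z$ with a subspace of $\mathbb R^p$, and let $U$ be the restriction of a Haar-distributed orthogonal matrix $O$. Reveal $O^\top y^1,Of^1,O^\top y^2,\dots$ in turn. Each is the product of $O$ or $O^\top$ with a vector determined by the earlier products.

Let $\mathcal W_k:=\operatorname{span}\{y^j,Uf^j:j<k\}$, which has dimension at most $2N$. Given the products with $j<k$, the map $O^\top$ is known on $\mathcal W_k$ and is a uniform isometry from $\mathcal W_k^\perp$ onto $(O^\top\mathcal W_k)^\perp$. This follows by induction, since a uniform isometry conditioned on the image or preimage of one fixed vector remains uniform between the orthogonal complements.

Let $\hat y^k$ be the normalized component of $y^k$ orthogonal to $\mathcal W_k$, or $0$ if this component vanishes. Then $\mathbb E\|U^*\hat y^k\|^2\le\dim Z/(p-2N)$. By Markov's inequality, $\sum_k\|U^*\hat y^k\|^2\le\vartheta^2/4$ with probability at least $3/4$. Assume this event.

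By induction, $y^k=Uf+y$ with $f\in\operatorname{span}\{f^j:j<k\}$ and $y\in\operatorname{span}\{\hat y^j:j\le k\}$. The nonzero $\hat y^j$ are orthonormal, so $\|U^*y\|\le\frac\vartheta2\|y\|$. Consequently $\|(y^k)^\perp\|=\|y^\perp\|\ge\frac12\|y\|$, and
$$\|U^*y^k-f\|=\|U^*y\|\le\vartheta\|(y^k)^\perp\|.\qquad∎$$

## Appendix B: The Proof of Lemma 2.2

Unless indicated otherwise, sums run over $t=0,\dots,m-1$. Put
$$u^t:=y^t-z,\qquad \hat e^t:=\widetilde Gy^t-Gy^t,\qquad e^t:=\widetilde Gx^t-Gx^t,\qquad \tilde w^t:=w^t+e^t.$$
Let $\bar e^t$ be the conditional mean of $e^t$ just before its batch is read. Define
$$W:=\mathbb E\sum\big(\|y^t-x^t\|^2+\eta^2\|w^t\|^2\big),\quad V:=\mathbb E\Big[\|u^m\|^2+\frac1m\sum_{t=1}^m\|u^t\|^2\Big],\quad X:=\frac1m\mathbb E\sum\|x^t-z\|^2.$$
Then $X\le2V+2W$. Lemma 2.1 and $\eta L\le1$ give
$$\eta^2\mathbb E\sum\|\hat e^t\|^2\le V,\qquad \eta^2\mathbb E\sum\|e^t\|^2\le X,\qquad m\eta^2\mathbb E\sum\|\bar e^t\|^2\le X.\tag{B.1}$$

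First, $y^t-x^t-\eta w^t=\eta(Gy^t-Gx^t)+\eta\hat e^t$. Since $G$ is $L$-Lipschitz continuous and $\eta L=1-\delta$, convexity of the square gives
$$\|y^t-x^t-\eta w^t\|^2\le(1-\delta)\|y^t-x^t\|^2+\delta^{-1}\eta^2\|\hat e^t\|^2.$$
Expand the left-hand side. Then use Assumption 1.1(b) together with $2\rho/\eta=\frac{1-2\delta}{1-\delta}\le1-\delta$. This yields
$$2\eta\,\mathbb E\sum\langle w^t,y^t-x^\star\rangle\ge\delta W-V/\delta.\tag{B.2}$$

Next, the inner update reads
$$(1+\tfrac1m)u^{t+1}=u^t-\alpha\eta\tilde w^t,\qquad u^0=0.\tag{B.3}$$
Square this identity and sum over $t$. Since $\eta^2\mathbb E\sum\|\tilde w^t\|^2\le2W+2X$, we get
$$-2\eta\,\mathbb E\sum\langle\tilde w^t,u^t\rangle\ge V/\alpha-2\alpha(W+X).$$
We also have $\mathbb E\langle e^t,u^t\rangle=\mathbb E\langle\bar e^t,u^t\rangle$. By Young's inequality and (B.1), $2\eta|\mathbb E\sum\langle\bar e^t,u^t\rangle|\le4\alpha X+V/(4\alpha)$. Therefore
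$$2\eta\,\mathbb E\sum\langle w^t,z-y^t\rangle\ge\frac{3V}{4\alpha}-2\alpha W-6\alpha X.\tag{B.4}$$

We now bound $\hat w$. Summing (B.3) gives $\alpha\eta\sum\tilde w^t=-u^m-\frac1m\sum_{t=1}^mu^t$, so $\eta^2\mathbb E\|\sum\tilde w^t\|^2\le2V/\alpha^2$. Write
$$\sum w^t=\sum\tilde w^t-\sum(e^t-\bar e^t)-\sum\bar e^t.$$
The middle sum has orthogonal increments. Hence (B.1) gives $\eta^2\mathbb E\|\sum w^t\|^2\le6V/\alpha^2+6X$.

Given the inner iterates, $\hat w$ has mean $\sum w^t$. Its variance is at most
$$\frac m{n^2}\sum_i\sum_t\|G_ix^t-G_iz\|^2\le\frac{mL^2}n\sum\|x^t-z\|^2.$$
Since $m^2\le n$, we conclude that
$$\eta^2\mathbb E\|\hat w\|^2\le6V/\alpha^2+7X.\tag{B.5}$$

Finally, expand $\|z^+-x^\star\|^2$ and apply (B.2), (B.4), and (B.5) with $\gamma=\alpha/24$:
$$\begin{aligned}\frac{\|z-x^\star\|^2-\mathbb E\|z^+-x^\star\|^2}\gamma&\ge(\delta-2\alpha)W+\Big(\frac1{2\alpha}-\frac1\delta\Big)V-7\alpha X\\&\ge(\delta-16\alpha)W+\Big(\frac1{2\alpha}-\frac1\delta-14\alpha\Big)V.\end{aligned}$$
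With $\alpha=\delta/32$, the right-hand side is at least $\frac\delta2W\ge\frac{\delta\eta^2}2\sum\mathbb E\|w^t\|^2$. ∎
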